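# Sobolev Consistency of Physics-Informed Neural Networks: Training Loses Three Halves of a Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide physics-informed neural networks (PINNs) drive the population loss of an elliptic Dirichlet problem to zero. We ask whether their derivatives converge as well. For a wide tanh network with one hidden layer, trained on the Poisson equation in the unit ball, we determine the worst-case error up to constants. With training time $T$, boundary weight $\beta$ and a source in $H^s$, the $H^\tau$ error has order $\beta^{-1/2}(\log T)^{\frac32(\tau-s-\frac12)}$. The standard PINN therefore converges in $H^\tau$ for all such sources if and only if $\tau\le s+\frac12$, although the solution lies in $H^{s+2}$. Its gradient can fail to converge even when the source is an indicator function. The formula also identifies the smallest boundary weight that restores convergence. We obtain the same threshold on analytic star-shaped domains. For every depth and every elliptic operator, we show that the energy can be unbounded on generic domains.

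## 1 Introduction

Consider the Dirichlet problem
$$\mathcal Lu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$
with solution $u^*$. A PINN [2] approximates $u^*$ by gradient descent on a sampled version of
$$L_\beta(u)=\int_\Omega|\mathcal Lu-f|^2+\beta\int_{\partial\Omega}|u|^2. \tag{2}$$
The standard choice is $\beta=1$.

Using the neural tangent kernel (NTK) [3], Cheng, Chen and Lin [1] characterized when training sends this loss to zero, and deduced convergence in $L^2$. Fluxes, stresses and energies, however, depend on $\nabla u^*$. This leads to the following question.

*Question: In which Sobolev norms does a trained PINN converge to $u^*$, and how fast?*

The loss controls the error in $H^{1/2}(\Omega)$ and in no higher Sobolev norm [6, 7]; see also [8]. This has motivated stronger loss functions [9] and architectures with exact boundary values. But the counterexamples behind this fact are functions chosen by hand. Gradient flow selects one particular function, and its preference for smooth functions might be expected to exclude them.

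Existing results on training do not decide the matter. The convergence theorem of [4] builds the boundary condition into the network. The Sobolev rates of [14] assume that the kernel and the operator share their eigenfunctions. The consistency theorem of [5] concerns a ridge estimator and reaches the solution through elliptic stability estimates. In [13], the NTK is used to explain an observed imbalance between the two terms of (2). Finally, boundary weights proportional to the cube of the resolved frequency are known to be sufficient for least-squares methods, from Bramble and Schatz [10] to [11, 12].

### 1.1 Our contributions

Our main theorem (**Theorem 3.2**) gives *matching upper and lower bounds for the Sobolev error of the trained function*. They hold at every large time and for every smoothness of the source. Training turns out to realize the full loss of $3/2$ derivatives that the boundary penalty permits. We also prove the following.

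(1) On the ball, convergence in $H^1$ for all $L^2$ sources requires a weight of order $(\log T)^{3/2}$, and convergence in $H^2$ requires $(\log T)^{9/2}$. These weights suffice (**Corollary 3.3**).

(2) The sharp threshold persists on analytic star-shaped domains (**Theorem 3.4**). Unbounded energy occurs for every depth and every operator on generic domains (**Theorem 3.5**).

(3) For one hidden layer, the results pass to finite networks trained on finitely many noisy samples (**Theorem 5.1**).

(4) Under the hypotheses of [1], including a bounded source, the gradient of a consistent PINN need not converge (**Proposition 5.3**).

| | studies training | keeps the boundary penalty | lower bound for the error caused by the penalty |
|---|---|---|---|
| This paper | Yes | Yes | For the trained function |
| [1, 13] | Yes | Yes | No |
| [4, 14] | Yes | No | No |
| [6, 7] | No | Yes | For constructed functions |

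Table 1: Comparison with earlier work.

*Remark* 1.1. (**About the method**) We do not compute the spectrum of the NTK. We study the eigenfunctions of the *difference* of the two terms of the loss and move them by small dilations. The idea of testing against dilations comes from Rellich's identity [15], and the variation of the domain in Theorem 3.5 follows Hadamard's method.

## 2 Background

### 2.1 Elliptic equations of second order

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded smooth domain with outer normal $\nu$. Let $\mathcal L=\sum\partial_i(a_{ij}\partial_j)$ be uniformly elliptic, with symmetric coefficients in $C^\infty(\bar\Omega)$. Volume and surface measure are normalized to have mass one. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2(\Omega)$, and add the subscript $\partial$ for $L^2(\partial\Omega)$. We use the standard estimates
$$\|u\|_{H^q}\lesssim\|\mathcal Lu\|_{H^{q-2}}+\|u\|_{H^{q-1/2}(\partial\Omega)}\quad(q\ge2),\qquad \|u\|_\partial^2\lesssim\|u\|\,\|u\|_{H^1}, \tag{3}$$
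the first of which also holds for $q=1$, and the estimate [7, Lemma 1]
$$\|u\|_{H^{1/2}}\lesssim\|\mathcal Lu\|+\|u\|_\partial. \tag{4}$$

Constants may depend on $\Omega$, $\mathcal L$, the depth and the Sobolev indices. They do not depend on the time, the weights or the frequencies.

### 2.2 Networks and the neural tangent kernel

Throughout, $\sigma=\tanh$. As in [1], the network with one hidden layer is
$$\hat u_\theta(x)=\frac1{\sqrt{2m}}\sum_{i=1}^{2m}a_i\sigma(w_i\cdot x+b_i)+a_0.$$
The first $m$ neurons have independent standard Gaussian parameters. The others are copies with $a_i$ negated, and $a_0=0$, so the initial function vanishes. All parameters are trained.

The NTK with $D$ hidden layers is $K=K^{D+1}$, where $\Sigma^1=K^1=1+x\cdot y$ and
$$\Sigma^{l+1}=1+\mathrm E\,\sigma(g(x))\sigma(g(y)),\qquad K^{l+1}=\Sigma^{l+1}+K^l\,\mathrm E\,\sigma'(g(x))\sigma'(g(y)). \tag{5}$$
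Here $g$ is a centered Gaussian process with covariance $\Sigma^l$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$ on $\mathbb R^d$. For $D=1$, the features of $K$ are the constant $1$ and
$$\sigma(w\cdot x+b),\qquad\sigma'(w\cdot x+b),\qquad x_i\sigma'(w\cdot x+b),\qquad (w,b)\sim N(0,I). \tag{6}$$

### 2.3 Physics-informed kernel gradient flow

The population flow is $\dot v_t=-\nabla_{\mathcal H}L_\beta(v_t)$, with $v_0=0$.

Give $\mathcal Y=L^2(\Omega)\times L^2(\partial\Omega)$ the squared norm $\|y_1\|^2+\beta\|y_2\|_\partial^2$. Define $A:\mathcal H\to\mathcal Y$ by $Au=(\mathcal Lu,u|_{\partial\Omega})$, and let $G=AA^*$. Put
$$\lambda=\frac1{2T},\qquad n=\log\frac1\lambda,\qquad W=n^{3/2},\qquad E=e^{-G/\lambda},\qquad R_\lambda=\lambda(\lambda+G)^{-1}.$$
We always take $\lambda$ small. The number $W$ will be the frequency that the network resolves by time $T$.

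The spectral theorem gives $0\le E\le R_\lambda\le I$ and
$$Av_T=(I-E)(f,0),\qquad\lambda\|v_T\|_{\mathcal H}^2\le\|f\|^2, \tag{7}$$
$$\langle R_\lambda y,y\rangle_{\mathcal Y}=\min_{u\in\mathcal H}\big(\lambda\|u\|_{\mathcal H}^2+\|Au-y\|_{\mathcal Y}^2\big). \tag{8}$$
The minimizer in (8) satisfies $R_\lambda y=y-Au$.

## 3 Main Results

Throughout, $s\ge0$ and $0\le\tau\le2$.

**Definition 3.1.** The worst-case error is
$$\mathcal E_{s,\tau}(T,\beta)=\sup_{\|f\|_{H^s}\le1}\|v_T-u^*\|_{H^\tau(\Omega)}.$$
A schedule $(T_N,\beta_N)$ with $T_N\to\infty$ is *$(s,\tau)$-consistent* if, for every $f\in H^s(\Omega)$, the flows with weights $\beta_N$ satisfy $v_{T_N}\to u^*$ in $H^\tau(\Omega)$.

### 3.1 Necessary and sufficient conditions for Sobolev consistency

**Theorem 3.2. (Exact order of the error)** *Let $\Omega$ be the unit ball, $\mathcal L=\Delta$ and $D=1$. There is $c_0\in(0,1]$ such that, for all large $T$ and all $1\le\beta\le c_0W^3$,*
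$$\mathcal E_{s,\tau}(T,\beta)\asymp\beta^{-1/2}\,W^{\tau-s-\frac12},\qquad W=(\log 2T)^{3/2}. \tag{9}$$

At $\beta\asymp W^3$ this is $W^{\tau-s-2}$, the order obtained by truncating $u^*$ at frequency $W$. At $\beta=1$ it is larger by $W^{3/2}$, for every $s$ and $\tau$.

**Corollary 3.3.** *In this setting, a schedule with $1\le\beta_N\le c_0(\log 2T_N)^{9/2}$ is $(s,\tau)$-consistent if and only if*
$$\beta_N\gtrsim(\log T_N)^{3(\tau-s-1/2)}.$$
*For a constant weight, the condition is $\tau\le s+\frac12$, whatever the stopping times.*

*Proof.* By (9), the condition says that the error operators $f\mapsto v_{T_N}-u^*$ are uniformly bounded. This is necessary by the Banach–Steinhaus theorem. It is sufficient because (9) gives convergence on the dense subspace $H^{s+2}$. ∎

### 3.2 Other domains and deep networks

We call $\Omega$ *star-shaped* if $(x-z)\cdot\nu(x)>0$ on $\partial\Omega$ for all $z$ in some closed ball $B_0\subset\Omega$.

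**Theorem 3.4.** *Let $\Omega$ be star-shaped with real-analytic boundary, and let $\mathcal L=\Delta$, $D=1$ and $\beta=1$. Then*
$$\limsup_{T\to\infty}\frac{\log\mathcal E_{s,\tau}(T,1)}{\log W}=\tau-s-\frac12.$$
*Moreover, $v_T\to u^*$ in $H^\tau$ for every $f\in H^s$ if and only if $\tau\le s+\frac12$.*

**Theorem 3.5.** *Let $\Omega$, $\mathcal L$ and $D$ be arbitrary, and let $\beta=1$. Put $\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\}$ for $\delta\in[0,\delta_0]$, with $\delta_0$ small. For every $\delta$ outside a meager set, there is a residual set of $f\in L^2(\Omega_\delta)$ for which the flow on $\Omega_\delta$ satisfies*
$$L_1(v_T)\to0,\qquad\limsup_{T\to\infty}\|v_T\|_{H^\tau(\Omega_\delta)}=\infty\quad\text{for all }\tau>\tfrac56.$$
*In particular, the energy $\int|\nabla v_T|^2$ is unbounded.*

Both theorems are proved in Appendix E.

### 3.3 Upper bounds

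**Proposition 3.6.** *Let $\partial\Omega$ be analytic, let $\mathcal L$ and $D$ be arbitrary, and let $1\le\beta\le W^3$. Then*
$$\mathcal E_{s,\tau}(T,\beta)\lesssim\beta^{-1/2}W^{\tau-s-\frac12+o(1)}.$$
*The term $o(1)$ can be dropped if $\tau=2$, if $\beta=1$ and $\tau\ge\frac12$, or in the setting of Theorem 3.2.*

*Proof.* See Appendix B. ∎

## 4 Proof of the Main Theorem

At each time, some boundary frequencies are only partly learned. We show that fitting them forces a large interior residual. Since $E$ is self-adjoint, fitting that residual as a source then produces a large boundary error at frequency $W$.

**Definition 4.1.** A *critical mode* with parameters $(\lambda,\gamma)$ is a function $\varphi\in\mathcal H$ such that $\|\varphi\|_\partial=1$ and, with $F=\mathcal L\varphi$,
$$\lambda\langle\varphi,u\rangle_{\mathcal H}=\gamma\langle\varphi,u\rangle_\partial-\langle F,\mathcal Lu\rangle\qquad\text{for all }u\in\mathcal H. \tag{10}$$
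Taking $u=\varphi$ gives $\lambda\|\varphi\|_{\mathcal H}^2+\|F\|^2=\gamma$.

On a star-shaped domain, the maps $\Phi_\rho^z(x)=z+e^{-\rho}(x-z)$ send $\Omega$ into itself for $\rho\ge0$ and $z\in B_0$. Fix a smooth probability density $\eta$ supported in $B_0$, radial when $\Omega$ is the unit ball. Set
$$S_\rho F=\int\eta(z)\,F\circ\Phi_\rho^z\,dz.$$
We have $\nabla_x(F\circ\Phi^z_\rho)=(e^\rho-1)^{-1}\nabla_z(F\circ\Phi^z_\rho)$. For small $\rho$, integration by parts and interpolation give
$$\|S_\rho F\|\le2\|F\|,\qquad\|S_\rho F\|_{H^s}\lesssim\rho^{-s}\|F\|. \tag{11}$$

The following lemma is the key estimate.

**Lemma 4.2.** *Let $\Omega$ be star-shaped with analytic boundary, $\mathcal L=\Delta$ and $D=1$. Let $\varphi$ be a critical mode with $W^{-1}\le\gamma\le W^4$. Let $Z\in H_0^1(\Omega)$ solve $\Delta Z=F$, and put*
$$\ell=\|\varphi\|^2_{H^{1/2}(\partial\Omega)},\qquad\zeta=n+\big(\|Z\|_{H^1}\|Z\|_{H^2}\big)^{1/2}.$$
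*(i) For $0<\rho\le1/W$, we have $\|F-S_\rho F\|^2\lesssim\gamma(W+\zeta)\rho$.*

*(ii) There is $c>0$ such that $\zeta\le c\ell$ implies $\|F\|^2\ge c\gamma\ell^2/W^2$.*

For the rest of this section we work in the setting of Theorem 3.2. Let $P$ be a homogeneous harmonic polynomial of degree $k$ with $\|P\|_\partial=1$. Its *sector* consists of the functions $u_0(|x|)P(x/|x|)$. Since $K$ is $O(d)$-invariant, the projection onto this sector is orthogonal in $\mathcal H$ and in $\mathcal Y$, and it commutes with $A$. The radial problem depends only on $k$. Define
$$\gamma_k(\lambda)=\min\big\{\lambda\|u\|_{\mathcal H}^2+\|\Delta u\|^2:\ u\text{ is in the sector and }u=P\text{ on }\partial\Omega\big\}.$$
The minimizer is a critical mode with parameters $(\lambda,\gamma_k(\lambda))$.

**Lemma 4.3.** *There are $c_1,C_1>0$ with the following properties.*

*(i) If $k\le c_1W$, then $\gamma_k\le e^{-c_1n}$.*

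*(ii) If $k\ge c_1W-1$ and $\gamma_k\le W^4$, then $\gamma_{k+1}\le C_1\gamma_k$.*

*(iii) For fixed $\lambda$, $\gamma_k\to\infty$ as $k\to\infty$.*

These two lemmas are proved in Appendices C and D. Together they produce a difficult source at every large time.

**Lemma 4.4.** *There are $c_0,c>0$ such that, for large $T$ and $1\le\beta\le c_0W^3$, some degree $k\ge c_1W$ has the following property. For each $P$ of degree $k$, its sector contains functions $\Xi$ and $f_T$ such that*
$$\langle v_T,P\rangle_\partial=-\beta^{-1/2}\langle f,\Xi\rangle\quad\text{for every source }f, \tag{12}$$
$$\|\Xi\|\le1,\qquad\langle f_T,\Xi\rangle\ge c,\qquad\|f_T\|_{H^s}\lesssim W^s\quad(s\ge0). \tag{13}$$

*Proof.* **Step 1: the choice of $k$.** Let $k$ be the first degree with $\gamma:=\gamma_k(\lambda)\ge3\beta$. By Lemma 4.3, $k>c_1W$ and $\gamma\le3C_1\beta$. Let $\varphi$ be the corresponding mode, so that $\ell\asymp k$.

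In this sector, $\|Z\|\le k^{-1}\|\nabla Z\|$. Since $\|\nabla Z\|^2\le\|F\|\|Z\|$, we get $\|Z\|_{H^1}\lesssim\|F\|/k$. Hence
$$\zeta\le n+C(\gamma/k)^{1/2}\le n+C\sqrt{c_0}\,W. \tag{14}$$
For small $c_0$, Lemma 4.2(ii) gives $\|F\|^2\gtrsim\gamma$.

Let $y=(0,\beta^{-1/2}P)$, a unit vector of $\mathcal Y$. The minimizer in (8) is $\beta^{1/2}\varphi/(\gamma+\beta)$, so
$$\langle R_\lambda y,y\rangle_{\mathcal Y}=\frac\gamma{\gamma+\beta},\qquad(R_\lambda y)_1=-\frac{\beta^{1/2}}{\gamma+\beta}F. \tag{15}$$
Thus $\langle R_\lambda y,y\rangle_{\mathcal Y}\ge\frac34$ and $\|(R_\lambda y)_1\|\gtrsim1$.

**Step 2: passage to the flow.** Write $Ey=(\Xi,\vartheta\beta^{-1/2}P)$. Then $\|\Xi\|\le1$, and (12) follows from (7). The inequality $1-e^{-x}\le2x/(1+x)$ gives $\vartheta=\langle Ey,y\rangle_{\mathcal Y}\in[\frac12,1]$.

We have $R_\lambda=h(E)$, where $h(t)=1/(1-\log t)$. This function is bounded on $[0,1]$ and Lipschitz on $[\frac14,1]$. Therefore $|h(t)-h(\vartheta)|\le C|t-\vartheta|$ on $[0,1]$, and the spectral theorem gives
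$$\|(R_\lambda y)_1\|\le\|(R_\lambda-h(\vartheta))y\|_{\mathcal Y}\le C\|(E-\vartheta)y\|_{\mathcal Y}=C\|\Xi\|.$$
Hence $\|\Xi\|\ge c_2$ for a constant $c_2>0$.

**Step 3: smoothing.** By the resolvent identity and the Stone–Weierstrass theorem, some finite sum $\sum_i\alpha_i\kappa_i/(\kappa_i+x)$, with $\kappa_i>0$, is within $c_2/12$ of $e^{-x}$ on $[0,\infty)$. Fix such a sum and put $\Xi_i=(R_{\kappa_i\lambda}y)_1$. Then $\|\Xi-\sum\alpha_i\Xi_i\|\le c_2/12$.

The ratio $\gamma_k(\kappa_i\lambda)/\gamma$ lies between $1$ and $\kappa_i$. As in (14), the mode at $\kappa_i\lambda$ therefore has $\zeta\lesssim W$. Lemma 4.2(i) and (15) give $\|\Xi_i-S_\rho\Xi_i\|^2\lesssim W\rho$. Consequently,
$$\|\Xi-S_\rho\Xi\|\le c_2/4+C\sqrt{W\rho}\le c_2/2$$
for $\rho=c_3/W$ with $c_3$ small. The function $f_T=S_\rho\Xi$ satisfies $\langle f_T,\Xi\rangle\ge c_2^2/2$, and (11) completes (13). ∎

*Proof.* **(of Theorem 3.2)** The upper bound is Proposition 3.6. For the lower bound, take the source $f_T$. Since $u^*$ vanishes on $\partial\Omega$, the trace theorem and Lemma 4.4 give, for $1\le\tau\le2$,
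$$\|v_T-u^*\|_{H^\tau}\gtrsim k^{\tau-1/2}|\langle v_T,P\rangle_\partial|\gtrsim\beta^{-1/2}W^{\tau-1/2}.$$
Dividing by $\|f_T\|_{H^s}\lesssim W^s$ proves the claim for these $\tau$.

For $\tau<1$, interpolation gives
$$\mathcal E_{s,1}^{\,2-\tau}\lesssim\mathcal E_{s,\tau}\,\mathcal E_{s,2}^{\,1-\tau}. \tag{16}$$
Insert the lower bound for $\mathcal E_{s,1}$ and the upper bound for $\mathcal E_{s,2}$. ∎

## 5 Results on PINN

Let $X_i\in\partial\Omega$ and $Y_j\in\Omega$ be independent uniform samples, with $N=N_u\le N_f$. Let the noises $\varepsilon_j$ be centered, of bounded variance, and independent of each other and of the samples. The network follows the gradient flow of
$$\hat L(u)=\frac1{N_f}\sum_j|\mathcal Lu(Y_j)-f(Y_j)-\varepsilon_j|^2+\frac\beta{N_u}\sum_i|u(X_i)|^2.$$

**Theorem 5.1.** *Let $D=1$ and $f\in L^2(\Omega)$. Suppose that $\beta_N\ge1$ and $T_N^2\beta_N/N\to0$. If the width $m_N$ grows sufficiently fast, then*
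$$\|\hat u_{\theta(T_N)}-v_{T_N}\|_{C^2(\bar\Omega)}\to0\quad\text{in probability}.$$

*Proof.* See Appendix F. ∎

The theorem covers the schedule $T_N=N^\alpha$, $0<\alpha<\frac13$, of [1]. For $\beta=1$, $\|\dot v_t\|_{\mathcal H}$ is bounded and $T_{N+1}-T_N\to0$. The failures in Theorem 3.4, and those in Theorem 3.5 with $D=1$, therefore occur for finite networks along this schedule.

### 5.1 A Positive Example

**Proposition 5.2.** *Let $\partial\Omega$ be analytic, let $\mathcal L$ be arbitrary, and let $D=1$. Take $T_N=N^\alpha$ with $0<\alpha<\frac12$, and $\beta_N=(\log 2T_N)^{9/2}$. For every $f\in L^2(\Omega)$, sufficiently wide PINNs converge to $u^*$ in $H^2(\Omega)$ in probability.*

*Proof.* Proposition 3.6 gives $\mathcal E_{s,2}\lesssim W^{-s}$. The error operators are thus bounded on $L^2$ and tend to zero on the dense subspace $H^1$. Now apply Theorem 5.1. ∎

### 5.2 A Negative Example

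**Proposition 5.3.** *In the setting of Theorem 3.2, let $\beta=1$ and let $T_N\to\infty$ be any sequence.*

*(i) There is a measurable set $U\subset\Omega$ such that, for $f=\mathbf 1_U$,*
$$L_1(v_{T_N})\to0,\qquad\limsup_N\|\nabla v_{T_N}-\nabla u^*\|>0.$$
*(ii) For each $2\le p<\infty$, there is $f\in L^p(\Omega)$ with $\limsup_N\|\nabla v_{T_N}\|=\infty$.*

*Proof.* The loss tends to zero by (17) below.

In Lemma 4.4, choose a real $P$ with $\|P\|_{L^1(\partial\Omega)}\ge\sqrt{2/\pi}$. This is possible because a Gaussian spherical harmonic with unit pointwise variance has expected $L^1$ norm $\sqrt{2/\pi}$ and expected $L^2$ norm at most one. Put $\Gamma_T=W^{1/2}\Xi$. By (12), every source satisfies
$$\|v_T-u^*\|_{H^1}\gtrsim|\langle f,\Gamma_T\rangle|.$$

Write $f_T=f_0(|x|)P(x/|x|)$. The angular part of the gradient gives $\|f_T/|x|\|\le k^{-1}\|\nabla f_T\|\lesssim1$. For a small constant $r_0>0$, the region $|x|>r_0$ therefore contributes at least $c/2$ to $\langle f_T,\Xi\rangle$. On $[r_0,1]$, the one-dimensional Sobolev inequality gives $|f_0|^2\lesssim\|f_T\|\|f_T\|_{H^1}\lesssim W$. Hence
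$$h_T=W^{-1/2}f_0(|x|)\,\mathbf 1_{|x|>r_0}\operatorname{sign}P$$
satisfies
$$\|h_T\|_{L^\infty}\lesssim1,\qquad\|h_T\|\lesssim W^{-1/2},\qquad\langle h_T,\Gamma_T\rangle\gtrsim1.$$

Suppose that $\int_U\Gamma_{T_N}\to0$ for every measurable $U$. By the Vitali–Hahn–Saks theorem, the functions $\Gamma_{T_N}$ are then uniformly integrable. Since $h_{T_N}$ is uniformly bounded and tends to zero in measure, this forces $\langle h_{T_N},\Gamma_{T_N}\rangle\to0$, a contradiction. The $L^2$ error tends to zero by (4), so (i) follows.

For (ii), $\|h_T\|_{L^p}\to0$ implies $\|\Gamma_T\|_{L^{p'}}\to\infty$. Apply the Banach–Steinhaus theorem. ∎

*Remark* 5.4. With $T_N=N^\alpha$ and $\alpha<\frac13$, part (i) lies within the hypotheses of [1]. By Theorem 5.1, the resulting PINN is consistent in the sense of [1], while its gradient does not converge in probability.

## 6 Discussions and Conclusion

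The implicit bias of a wide tanh network does not repair the weak boundary penalty. With equal weights, training loses the full $3/2$ derivatives, and a weight polylogarithmic in $T$ recovers them.

Our lower bounds are worst-case statements in the NTK regime. The law (9) is proved at all large times only on the ball. For deep networks we treat the kernel flow on generic domains, and we do not know whether $5/6$ can be lowered to $1/2$. It also remains open whether a bounded source can make the energy unbounded.

## References

[1] Y. Cheng, Z. Chen, Q. Lin. Consistency of physics-informed neural networks for second-order elliptic equations. NeurIPS, 2025.

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. J. Comput. Phys. 378, 2019.

[3] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

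[4] D. Jiang, J. Sirignano, S. N. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. arXiv:2305.06000.

[5] J. Bona-Pellissier, G. Meanti, M. Santacesaria, L. Rosasco. PIKS: universal physics-informed kernel methods. arXiv:2607.27062.

[6] J. Müller, M. Zeinhofer. Notes on exact boundary values in residual minimisation. arXiv:2105.02550.

[7] M. Zeinhofer, R. Masri, K.-A. Mardal. A unified framework for the error analysis of physics-informed neural networks. arXiv:2311.00529.

[8] N. Tepakbong, J. Fan, X. Zhou, D.-X. Zhou. $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems. arXiv:2607.19167.

[9] A. Bonito, R. DeVore, G. Petrova, J. W. Siegel. Convergence and error control of consistent PINNs for elliptic PDEs. arXiv:2406.09217.

[10] J. H. Bramble, A. H. Schatz. Rayleigh–Ritz–Galerkin methods for Dirichlet's problem using subspaces without boundary conditions. Comm. Pure Appl. Math. 23, 1970.

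[11] K. C. Cheung, L. Ling, R. Schaback. $H^2$-convergence of least-squares kernel collocation methods. SIAM J. Numer. Anal. 56, 2018.

[12] L. Ling, S. Ma, Y. Sun. Stable admissible neural classes and convergent physics-informed neural networks. arXiv:2611.24355.

[13] S. Wang, X. Yu, P. Perdikaris. When and why PINNs fail to train: a neural tangent kernel perspective. J. Comput. Phys. 449, 2022.

[14] Y. Lu, J. Blanchet, L. Ying. Sobolev acceleration and statistical optimality for learning elliptic equations via gradient descent. NeurIPS, 2022.

[15] F. Rellich. Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral. Math. Z. 46, 1940.

[16] B. Irie, S. Miyake. Capabilities of three-layered perceptrons. IEEE International Conference on Neural Networks, 1988.

[17] A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. Amer. Math. Soc. Transl. 4, 1949.

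[18] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

# A Smoothness and Approximation in the RKHS

The depth is arbitrary in this appendix, and $B\supset\bar\Omega$ is any fixed ball. We use three standard properties of the Gevrey class of order $3/2$. It contains cutoff functions, and it is preserved by composition with analytic maps. Also, the $j$-th power of an analytic second-order operator, applied to a function in the class, is locally bounded by $C^{j+1}((2j)!)^{3/2}$.

**Lemma A.1.** *On $B$, $|\partial^\alpha u|\le C^{|\alpha|+1}(|\alpha|!)^{3/2}\|u\|_{\mathcal H}$.*

*Proof.* Call a kernel good if it has a feature map whose $j$-th directional derivatives have norm at most $C^{j+1}(j!)^{3/2}$ on $B$. The kernel $1+x\cdot y$ is good. Sums and products of good kernels are good, by the Leibniz rule.

Let $g$ have a good covariance, and let $h$ be $\sigma$ or $\sigma'$. Cauchy's estimate gives $|h^{(k)}|\le C^{k+1}k!$. By Faà di Bruno's formula,
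$$\frac{\partial^jh(g)}{j!}=\sum_{k=1}^j\frac{h^{(k)}(g)}{k!}\sum_{\substack{i_1+\dots+i_k=j\\ i_l\ge1}}\ \prod_{l=1}^k\frac{\partial^{i_l}g}{i_l!}.$$
Hölder's inequality and Gaussian moments bound the $L^2$ norm of each product by $(2k)^{k/2}C^{j+k}\prod_l(i_l!)^{1/2}$. There are at most $2^j$ terms, $k^k\le e^kk!$, and $k!\prod_li_l!\le j!$. Hence $\mathrm E\,h(g(x))h(g(y))$ is good.

By (5), $K$ is good. Polarization gives the bound for mixed derivatives. ∎

**Lemma A.2.** *Let $\|u\|_{\mathcal H}\le e^n$.*

*(i) If $\partial\Omega$ is analytic, then $\|u\|_{H^q(\partial\Omega)}\lesssim W^q(\|u\|_\partial+e^{-n})$ for $q\ge0$.*

*(ii) If $\partial\Omega$ is smooth, then $\|u\|_{C^q(\bar\Omega)}\le C_q\,n^{5q/2+C}(1+\|u\|)$ for integers $q\ge0$, with $C$ independent of $q$.*

*Proof.* Let $j=\lceil n\rceil$.

(i) Put $\Lambda=1-\Delta_{\partial\Omega}$. Lemma A.1 gives $\|\Lambda^ju\|_\partial\le e^nC^{j+1}j^{3j}$. By Hölder's inequality in an eigenbasis of $\Lambda$,
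$$\|\Lambda^{q/2}u\|_\partial\le\|u\|_\partial^{1-q/2j}\|\Lambda^ju\|_\partial^{q/2j}\le(\|u\|_\partial+e^{-n})\big(e^{2n}C^{j+1}j^{3j}\big)^{q/2j}.$$
The last factor is $O(W^q)$.

(ii) Every point of $\bar\Omega$ lies in a closed ball $B'\subset\bar\Omega$ of radius $cn^{-1/2}$. Let $\pi$ be the Taylor polynomial of $u$ of degree $j$ at its center. For small $c$ and large $n$, Lemma A.1 gives $\|u-\pi\|_{C^q(B')}\le1$.

Markov's inequality on $B'$ reads $\|\nabla\pi\|_\infty\lesssim n^{5/2}\|\pi\|_\infty$. It also implies $\|\pi\|_\infty\le n^C\|\pi\|_{L^2(B')}$. Applying it $q$ times proves the claim. ∎

Let $\mathcal H_0$ be the complexified RKHS of $K_0=\mathrm E\,\sigma'(w\cdot x+b)\sigma'(w\cdot y+b)$. The next construction is a windowed form of the Fourier representation in [16].

**Lemma A.3.** *There is $C_0$ with the following property for large $p$. If $|\phi|\le1$ and $\phi$ is supported in $|\omega|\le p^{3/2}$, then some $u\in\mathcal H_0$ satisfies*
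$$\|u\|_{\mathcal H_0}\le e^{C_0p},\qquad\Big\|u-\int\phi(\omega)e^{i\omega\cdot x}d\omega\Big\|_{C^2(B)}\le e^{-p}.$$

*Proof.* Let $M=M_0\sqrt p$, and let $\chi$ be the convolution of $\mathbf 1_{[-M,M]}$ with $\pi^{-1/2}e^{-t^2}$. Put
$$h(t)=e^{ipt}\chi(t),\qquad a(b)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}h(b+iy)\,dy.$$
The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi/2)$, and that of $a$ is $\hat h(\xi)\sinh(\pi\xi/2)/(\pi\xi)$. Thus $\sigma'*a=h$. Moreover, $|a(b)|\le Ce^{\pi p/2}e^{-(|b|-M)_+^2}$. Define
$$u(x)=p^d\iint\phi(pw)a(-b)\sigma'(w\cdot x+b)\,db\,dw=\int\phi(\omega)e^{i\omega\cdot x}\chi(\omega\cdot x/p)\,d\omega.$$

Only $|w|\le\sqrt p$ contributes, so
$$\|u\|_{\mathcal H_0}^2\lesssim p^{2d}\iint|\phi(pw)|^2|a(-b)|^2e^{(|w|^2+b^2)/2}\,db\,dw\le e^{Cp}.$$
On $B$ we have $|\omega\cdot x/p|\lesssim\sqrt p$. If $M_0$ is a large constant, $1-\chi$ and its first two derivatives are at most $e^{-2p}$ in this range. This gives the error bound. ∎

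**Lemma A.4.** *Let $q\ge2$ and $\|u\|_{H^q(\Omega)}\le1$. Some $\tilde u\in\mathcal H$ satisfies*
$$\|\tilde u\|_{\mathcal H}\lesssim e^{n/4},\qquad\|u-\tilde u\|_{H^2}\lesssim W^{2-q},\qquad\|u-\tilde u\|_\partial\lesssim W^{1/2-q}.$$

*Proof.* A second-moment kernel dominates the product of the means. Hence (5) shows that $K-\varrho(x)\varrho(y)K_0$ is positive semidefinite. Here $\varrho$ is a product of the smooth positive functions $\mathrm E\,\sigma'(g(x))$, and $\varrho=1$ if $D=1$. Thus $\|\varrho u_0\|_{\mathcal H}\le\|u_0\|_{\mathcal H_0}$.

Extend $u/\varrho$ to a compactly supported function in $H^q(\mathbb R^d)$. Its Fourier transform is bounded. Truncate that transform at $p^{3/2}$, where $p=n/(4C_0)$. The error in $H^j$ is $O(W^{j-q})$ for $j=0,1,2$. Apply Lemma A.3, take the real part and multiply by $\varrho$. The boundary estimate follows from (3). ∎

In particular, $\mathcal H$ is dense in $H^2(\Omega)$.

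# B Proof of Proposition 3.6

Write $\mathcal R(y)=\|R_\lambda^{1/2}y\|_{\mathcal Y}$. Then $\|Ey\|_{\mathcal Y}\le\mathcal R(y)$ and $|\langle Ey,y'\rangle_{\mathcal Y}|\le\mathcal R(y)\mathcal R(y')$. For $\beta\le W^3$, (3), (8) and Lemma A.4 give
$$L_\beta(v_T)^{1/2}\le\mathcal R(f,0)\lesssim W^{-s}\|f\|_{H^s}. \tag{17}$$
This holds on every smooth domain. By density, the loss tends to zero for every $f\in L^2$.

Similarly, $\mathcal R(0,g)\lesssim W^{3/2-q}\|g\|_{H^q(\partial\Omega)}$ for $q\ge\frac32$. Interpolating with $\mathcal R(0,g)\le\beta^{1/2}\|g\|_\partial$ and taking $q$ large gives
$$\mathcal R(0,g)\lesssim\beta^{1/2}W^{-1/2+o(1)}\|g\|_{H^{1/2}(\partial\Omega)}. \tag{18}$$
In the setting of Theorem 3.2, let $g_k$ be the component of $g$ of degree $k$. The computation (15) applies to every degree and yields
$$\mathcal R(0,g)^2=\beta\sum_k\frac{\gamma_k}{\gamma_k+\beta}\|g_k\|_\partial^2.$$
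Lemma 4.3(i) then removes the $o(1)$ from (18).

Let $\|f\|_{H^s}\le1$ and $\epsilon=v_T-u^*$. By (3), (7), (17) and Lemma A.2(i),
$$\|\epsilon\|_{H^2}\lesssim W^{-s}+W^{3/2}\big(\beta^{-1/2}W^{-s}+e^{-n}\big)\lesssim\beta^{-1/2}W^{3/2-s}.$$

For the $L^2$ norm, let $\|\chi\|\le1$ and solve $\mathcal Lz=\chi$ with $z\in H^1_0$. Green's formula gives
$$\langle\epsilon,\chi\rangle=\langle\mathcal L\epsilon,z\rangle+\langle\epsilon,g\rangle_\partial=-\langle E(f,0),(z,g/\beta)\rangle_{\mathcal Y},$$
where $g$ is a fixed multiple of the conormal derivative of $z$. Both $\|z\|_{H^2}$ and $\|g\|_{H^{1/2}(\partial\Omega)}$ are bounded. By (17) and (18),
$$\|\epsilon\|\lesssim W^{-s}\big(W^{-2}+\beta^{-1/2}W^{-1/2+o(1)}\big).$$
Since $\beta\le W^3$, the second term dominates.

Now interpolate between $L^2$ and $H^2$. If $\beta=1$ and $\tau\ge\frac12$, interpolate instead with $\|\epsilon\|_{H^{1/2}}\lesssim W^{-s}$, which follows from (4) and (17). ∎

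# C Proof of Lemma 4.2

**Lemma C.1.** *Let $\mathcal L$ be arbitrary, and let $X$ be a smooth vector field with $X\cdot\nu>0$ on $\partial\Omega$. For smooth $u$,*
$$\langle u,Xu\rangle_\partial\ge c\|u\|_{H^1}^2-C\big(\|u\|_\partial^2+\|\mathcal Lu\|^2\big).$$

*Proof.* On $\partial\Omega$, write $X=h\partial_a+X'$. Here $\partial_a$ is the conormal derivative, $X'$ is tangential, and $h$ is smooth and positive on $\bar\Omega$. Integration by parts on $\partial\Omega$ gives $\langle u,X'u\rangle_\partial=O(\|u\|_\partial^2)$. Up to a positive normalizing factor, the other term is
$$\int_\Omega\big(h\,a\nabla u\cdot\nabla u+u\,a\nabla h\cdot\nabla u+hu\,\mathcal Lu\big).$$
Ellipticity, Young's inequality and (4) finish the proof. ∎

Now take $D=1$. Fix $z\in B_0$, and write $\Phi_\rho=\Phi^z_\rho$ and $X=(x-z)\cdot\nabla$. All estimates below are uniform in $z$.

For a functional $\mu$ on $C^2(\bar\Omega)$, put $\mu_\rho(u)=\mu(u\circ\Phi_\rho)$ and $Q(\rho)=\|\mu_\rho\|^2_{\mathcal H'}$. The next lemma shows that $Q$ changes at rate $n$, which is much smaller than $W$.

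**Lemma C.2.** *For $|\rho|\le1$, we have $|Q'(\rho)|\le Cn\,Q(\rho)+e^{-2n}\|\mu\|^2_{(C^2)'}$.*

*Proof.* Let $\psi(w,b)\in\mathbb R^{d+2}$ be the result of applying $\mu_\rho$ to the features (6). Then $Q=\mu(1)^2+\mathrm E|\psi|^2$ and $|\psi|\lesssim(1+|w|)^2\|\mu\|_{(C^2)'}$.

On functions of $w\cdot x+b$, the field $X$ acts as $V=w\cdot\nabla_w-(w\cdot z)\partial_b$. Thus $\partial_\rho\psi=-V\psi-M\psi$, where the bounded matrix $M$ comes from differentiating the factors $x_i$. Gaussian integration by parts gives
$$\mathrm E\,V|\psi|^2=\mathrm E\,\big(|w|^2-d-b\,w\cdot z\big)|\psi|^2.$$
Hence $|Q'|\lesssim\mathrm E\,(1+|w|^2+b^2)|\psi|^2$. Split this expectation at $|w|^2+b^2=8n$ and use the Gaussian tail bound. ∎

*Proof.* **(of Lemma 4.2)** Let $\mu(u)=\gamma\langle\varphi,u\rangle_\partial-\langle F,\Delta u\rangle$, and define
$$a(\rho)=\gamma^{-1}\mu_\rho(\varphi)=\langle\varphi,\varphi\circ\Phi_\rho\rangle_\partial-\gamma^{-1}e^{-2\rho}\langle F,F\circ\Phi_\rho\rangle. \tag{19}$$
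This also makes sense for negative $\rho$, since $\varphi$ and $F=\Delta\varphi$ are defined on $\mathbb R^d$.

**Step 1: $a$ is nearly flat at zero.** By (10),
$$a(\rho)=(\gamma\lambda)^{-1}\langle\mu_\rho,\mu\rangle_{\mathcal H'},\qquad Q(0)=\lambda^2\|\varphi\|_{\mathcal H}^2\le\gamma\lambda.$$
We have $\|\mu\|_{(C^2)'}\lesssim\gamma+\sqrt\gamma$ and $\lambda=e^{-n}$. The last term in Lemma C.2 is therefore at most $\gamma\lambda$. That lemma, Grönwall's inequality and Cauchy–Schwarz give
$$|a'(0)|=\frac{|Q'(0)|}{2\gamma\lambda}\lesssim n,\qquad|a(\rho)|\le2e^{Cn|\rho|}\quad(|\rho|\le1).$$
Lemma A.1 also gives $|a^{(i)}|\le e^nC^{i+1}(i!)^{3/2}$ on $[-1,1]$.

Let $\chi$ be a Gevrey cutoff of order $3/2$, supported in $(-1,1)$ and equal to one near zero. Put $\Psi(\rho)=\chi(\rho)e^{-n^2\rho^2}a(\rho)$. Then $\|\Psi\|_\infty\lesssim1$. The $i$-th derivative of $e^{-n^2\rho^2}$ is at most $(Cn\sqrt i)^i$. For $j=\lceil n\rceil$, the Leibniz rule thus gives $\|\Psi^{(j)}\|_\infty\le(CW)^j$. Kolmogorov's inequality on the line [17] yields
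$$\|\Psi''\|_\infty\le\frac\pi2\|\Psi\|_\infty^{1-2/j}\|\Psi^{(j)}\|_\infty^{2/j}\lesssim W^2.$$
Since $\Psi'(0)=a'(0)$ and $a=e^{n^2\rho^2}\Psi$ near zero,
$$a(\rho)-a(0)=O(n\rho+W^2\rho^2),\qquad0\le\rho\le1/W. \tag{20}$$

**Step 2: the boundary term decreases at rate $\ell$.** In $\Omega$, write $\varphi=H+Z$ with $H$ harmonic. By Lemma A.2(i) and (3), $\ell\lesssim W$ and $\|H\|_{H^i}\lesssim W^{i-1/2}$ for $i=1,2,3$. For $0\le\rho\le1$, the trace inequality in (3) gives
$$\|XH\|_\partial\lesssim W,\qquad\|(X^2H)\circ\Phi_\rho\|_\partial\lesssim W^2,\qquad\|(XZ)\circ\Phi_\rho\|_\partial\lesssim\zeta.$$
Since $Z=0$ on $\partial\Omega$, Taylor's formula yields
$$\langle\varphi,\varphi\circ\Phi_\rho\rangle_\partial=1-\ell_z\rho+O(\zeta\rho+W^2\rho^2),\qquad\ell_z=\langle H,XH\rangle_\partial. \tag{21}$$
Here $c\ell-C\le\ell_z\le CW$, by Lemma C.1 and the trace theorem.

**Step 3: the residual must compensate.** Combining (19), (20) and (21), and using $\|F\|^2\le\gamma$, we obtain
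$$\gamma^{-1}\big(\|F\|^2-\langle F,F\circ\Phi_\rho\rangle\big)=\ell_z\rho+O(\zeta\rho+W^2\rho^2). \tag{22}$$

We have $\|F\circ\Phi_\rho\|^2\le e^{d\rho}\|F\|^2$. Hence (22) implies $\|F-F\circ\Phi_\rho\|^2\lesssim\gamma(W+\zeta)\rho$. Averaging over $z$ proves (i).

For (ii), take $\rho=c'\ell/W^2$ with $c'$ small. If $\zeta/\ell$ is small enough, the right side of (22) is at least a constant times $\ell^2/W^2$. The left side is at most $3\|F\|^2/\gamma$. ∎

# D Proof of Lemma 4.3

**Part (i).** Put $p=n/(4C_0+4)$ and let $k\le p^{3/2}/4$. Let $\mathcal G$ be the Gaussian density with covariance $p^{-2}I$. By the mean value property, $P*\mathcal G=P$. Also, $|P(y)|\le p^Ce^{k(|y|-1)_+}$.

Put $\tilde P=P\,\mathbf 1_{|y|\le1+p^{-1/2}}$, so that $\|\tilde P\|_{L^1}\le p^Ce^{p/4}$. For $r\ge p^{-1/2}$ we have $kr-p^2r^2/2\le-p^2r^2/4$. It follows that
$$\|P-\tilde P*\mathcal G\|_{C^2(\bar\Omega)}\le p^Ce^{-p/4}.$$
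The Fourier transform of $\mathcal G$ is $e^{-|\omega|^2/(2p^2)}$. Removing the frequencies $|\omega|>p^{3/2}$ from $\tilde P*\mathcal G$ therefore causes an error of the same size.

Lemma A.3 now gives $u\in\mathcal H$ with $\|u\|_{\mathcal H}\le e^{n/4}$ and $\|u-P\|_{C^2(\bar\Omega)}\le e^{-p/5}$. Projecting onto the sector and normalizing the boundary value gives $\gamma_k\lesssim e^{-n/2}+e^{-2p/5}$.

**Part (ii).** We first show that multiplication by $x_i$ is almost bounded on the high-degree part of $\mathcal H$.

Each feature in (6) has the form $\pi(x)h(w\cdot x+b)$, where $\pi\in\{1,x_1,\dots,x_d\}$ and $|h|\le1$. Its coefficients in the orthonormal Hermite basis of $(w,b)$ are
$$e_{\alpha,j}(x)=\pi(x)\frac{x^\alpha\,m_M(x)}{\sqrt{\alpha!\,j!}},\qquad M=|\alpha|+j,\qquad m_M(x)=\mathrm E\,h^{(M)}(w\cdot x+b).$$
The functions $m_M$ are radial. Every $u\in\mathcal H$ is a series in the $e_{\alpha,j}$ and the constant $1$, and $\|u\|_{\mathcal H}$ is the least $\ell^2$ norm of its coefficients. Split such a series into three parts.

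(a) The constant and the terms with $M\le k-2$ contain only spherical harmonics of degree at most $k$, even after multiplication by $x_i$.

(b) If $M>k-2$ and $j\ge M/4$, then
$$x_ie_{\alpha,j}=\sqrt{(\alpha_i+1)/j}\;e_{\alpha',j-1},$$
where $\alpha'$ is $\alpha$ with its $i$-th entry raised by one. The factor is at most $2$. After multiplication, this part has $\mathcal H$ norm at most $2\|u\|_{\mathcal H}$.

(c) For the remaining terms, Parseval's identity gives $m_M^2(1+|x|^2)^M/M!\le1$. For $|x|\le1$, the multinomial theorem then yields
$$\sum_{\substack{|\alpha|+j=M\\ j<M/4}}e_{\alpha,j}(x)^2\le\mathbb P\Big(\mathrm{Bin}\Big(M,\frac1{1+|x|^2}\Big)<\frac M4\Big)\le e^{-M/8}.$$
This part is therefore $O(e^{-ck}\|u\|_{\mathcal H})$ uniformly on $\bar\Omega$. Its $C^4$ norm is $O(\|u\|_{\mathcal H})$ by Lemma A.1. By interpolation, it is exponentially small in $C^2$ as well.

Now complexify and put $\xi=x_1+ix_2$. Let $\varphi$ be the minimizer for $P=\xi^k/\|\xi^k\|_\partial$. Then $\xi\varphi$ lies in the sector of $\xi^{k+1}$. Projecting the decomposition above onto that sector removes part (a). We obtain $\tilde u\in\mathcal H$ in the sector with
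$$\|\tilde u\|_{\mathcal H}\le4\|\varphi\|_{\mathcal H},\qquad\|\Delta(\tilde u-\xi\varphi)\|+\|\tilde u-\xi\varphi\|_\partial\lesssim e^{-ck+n/2}\gamma_k^{1/2}.$$
Since $k\gtrsim n^{3/2}$ and $\gamma_k\le W^4$, this error is both $o(1)$ and $o(\gamma_k^{1/2})$.

Log-convexity of moments gives $\|\xi\varphi\|_\partial\ge\|\xi\|_\partial=\sqrt{2/d}$. Since $\varphi=P+Z$ and $(\partial_1+i\partial_2)P=0$,
$$\Delta(\xi\varphi)=\xi F+2(\partial_1+i\partial_2)Z,$$
which has norm $O(\|F\|)$. Normalizing $\tilde u$ gives $\gamma_{k+1}\lesssim\gamma_k$.

**Part (iii).** Every competitor satisfies $k\lesssim\|u\|_{H^1(\partial\Omega)}\lesssim\|u\|_{\mathcal H}$. Hence $\gamma_k\gtrsim\lambda k^2$. ∎

# E Proofs of Theorems 3.4 and 3.5

Take $\beta=1$ and consider the form
$$J(u)=\|u\|_\partial^2-\|\mathcal Lu\|^2.$$
It is compact on $\mathcal H$. Since $d\ge2$, the smooth solutions of $\mathcal Lu=0$ form an infinite-dimensional space, and $J$ is positive definite on it. By the density of $\mathcal H$ in $H^2$, $J$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots\to0$ on $\mathcal H$. After normalization, the eigenfunctions are critical modes with $\gamma=1$.

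**Lemma E.1.** *Let $\Omega$, $\mathcal L$ and $D$ be arbitrary. A critical mode with parameters $(\lambda,1)$ satisfies*
$$\int_0^\infty2\lambda e^{-2\lambda t}\langle v_t,\varphi\rangle_\partial\,dt=\tfrac12\langle f,F\rangle\quad\text{for every source }f, \tag{23}$$
$$\|\varphi\|_{H^{-q}(\partial\Omega)}\le W^{-q+o(1)}\quad(q\ge0),\qquad\|\varphi\|^2_{H^{1/2}(\partial\Omega)}\ge W^{1-o(1)}. \tag{24}$$

*Proof.* Put $u=\int_0^\infty2\lambda e^{-2\lambda t}v_t\,dt$. Integration by parts in $t$ gives $(\lambda+A^*A)u=A^*(f,0)$. Test this equation against $\varphi$ and use (10). The result is $2\langle u,\varphi\rangle_\partial=\langle f,F\rangle$.

Next, let $M\ge2$ and $\|g\|_{H^M(\partial\Omega)}\le1$. Let $h$ solve $\mathcal Lh=0$ with boundary value $g$, and let $\tilde h$ be its approximation from Lemma A.4. By (10),
$$\langle\varphi,g\rangle_\partial=\langle\varphi,h-\tilde h\rangle_\partial+\lambda\langle\varphi,\tilde h\rangle_{\mathcal H}+\langle F,\mathcal L(\tilde h-h)\rangle=O(W^{3/2-M}).$$
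Thus $\|\varphi\|_{H^{-M}(\partial\Omega)}\lesssim W^{3/2-M}$. Interpolating with $\|\varphi\|_\partial=1$ and taking $M$ large proves the first bound in (24). The second follows by duality. ∎

*Proof.* **(of Theorem 3.4)** Proposition 3.6 gives the upper bound. Together with density, it also gives convergence for $\tau\le s+\frac12$.

For the lower bound, take $\lambda=\lambda_j$ and let $j\to\infty$. We have $\zeta\lesssim n=W^{2/3}$ and $\ell\ge W^{1-o(1)}$. Lemma 4.2(ii) therefore gives $\|F\|\ge W^{-o(1)}$. Put $f=S_\rho F$ with $\rho=c\|F\|^2/W$ and $c$ small. By Lemma 4.2(i) and (11),
$$\langle f,F\rangle\ge\tfrac12\|F\|^2,\qquad\|f\|_{H^s}\le W^{s+o(1)}.$$

For $\tau\ge1$, (23), (24) and the trace theorem now give
$$\int_0^\infty2\lambda e^{-2\lambda t}\mathcal E_{s,\tau}(t,1)\,dt\ge W^{\tau-s-\frac12-o(1)}.$$
If $\mathcal E_{s,\tau}(t,1)\lesssim(\log(2+t))^{3q/2}$ for some real $q$, the left side is $O(W^q)$. Hence $q\ge\tau-s-\frac12$. The case $\tau<1$ follows from (16).

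Finally, for $\tau>s+\frac12$ the error operators are unbounded, so the Banach–Steinhaus theorem gives a source for which the flow does not converge. ∎

*Proof.* **(of Theorem 3.5)** The loss tends to zero by (17). Fix $\tau\in(\frac56,1)$ and $M>0$. Let $\mathcal S$ be the set of $\delta$ for which
$$\|v_t\|_{H^\tau(\Omega_\delta)}\le M\|f\|\quad\text{for all }t\text{ and }f.$$
Here we use the Slobodeckij norm. The set $\mathcal S$ is closed, because $v_t\in\mathcal H$ depends continuously on $\delta$ for each smooth source.

It suffices to show that $\mathcal S$ contains no interval. Indeed, the union of these sets over integer $M$ and rational $\tau$ is then meager. Outside that union, the Banach–Steinhaus theorem gives the conclusion.

Suppose that $\mathcal S$ contains a nondegenerate closed interval $I$. The constants in the preceding lemmas are uniform in $\delta$. Let $\varphi$ be a critical mode on $\Omega_\delta$ with $\gamma=1$ and $\delta\in I$. Taking $f=F$ in (23) and using (24) gives
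$$\|F\|\le W^{1/2-\tau+o(1)}.$$
By (4), $\|\varphi\|\lesssim1$. Lemma A.2(ii), (3) and interpolation give, for every large integer $q$,
$$\|F\|_\partial^2\lesssim\|F\|^{2-1/q}\|F\|_{H^q}^{1/q}\lesssim\|F\|^{2-1/q}\,n^{5/2+C/q}.$$
Since $n^{5/2}=W^{5/3}$, it follows that $\|F\|_\partial^2\le W^{8/3-2\tau+o(1)}$. The exponent $\frac83-2\tau$ is less than one.

The form $J_\delta$ on $\Omega_\delta$ is continuously differentiable in $\delta$, in operator norm. Differentiating its two integrals gives
$$-J_\delta'(\varphi)\ge2\langle\varphi,\partial_\nu\varphi\rangle_\partial-C\|F\|_\partial^2-C.$$
By Lemma C.1 and (24), the first term is at least $W^{1-o(1)}$. Hence $-J_\delta'(\varphi)\ge n^{5/4}$ once $\lambda$ is small.

The eigenvalue $\lambda_j(\delta)$ is positive and Lipschitz. By Dini's theorem, it tends to zero uniformly on $I$ as $j\to\infty$. At each point of differentiability,
$$\lambda_j'(\delta)=J_\delta'(\varphi)/\|\varphi\|_{\mathcal H}^2$$
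for some corresponding eigenfunction $\varphi$. To see this, take unit eigenvectors $\varphi_h$ at $\delta+h$. A subsequence converges to an eigenvector $\varphi$ at $\delta$, and
$$\big(\lambda_j(\delta+h)-\lambda_j(\delta)\big)\langle\varphi_h,\varphi\rangle_{\mathcal H}=(J_{\delta+h}-J_\delta)(\varphi_h,\varphi).$$

Critical modes with $\gamma=1$ satisfy $\lambda_j\|\varphi\|_{\mathcal H}^2\le1$. Therefore $n_j(\delta)=-\log\lambda_j(\delta)$ satisfies $n_j'\ge n_j^{5/4}$ almost everywhere on $I$. Integrating gives $|I|\le4\,n_j(\min I)^{-1/4}$, which is false for large $j$. ∎

# F Proof of Theorem 5.1

**Sampling.** Let $\hat u_t$ be the gradient flow of $\hat L$ in $\mathcal H$, started at zero. Convexity of $\hat L$ gives
$$\|\hat u_T-v_T\|_{\mathcal H}\le\int_0^T\|\nabla\hat L(v_t)-\nabla L_\beta(v_t)\|_{\mathcal H}\,dt.$$
The function $v_t$ is deterministic, and point evaluations of $u$ and $\mathcal Lu$ are uniformly bounded on $\mathcal H$. The difference of gradients is thus a sum of independent centered vectors. Its second moment is at most $C\beta(L_\beta(v_t)+1)/N$.

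Since $L_\beta(v_t)\le\|f\|^2$,
$$\mathrm E\|\hat u_T-v_T\|_{\mathcal H}\le C(1+\|f\|)\,T\sqrt{\beta/N}\to0.$$
By Lemma A.1, the same holds in $C^2(\bar\Omega)$.

**Width.** We use the lazy-training argument; compare [18] and [1, Lemma 5.6]. Fix the data, $T$ and $\beta$. Energy dissipation gives $|\theta(t)-\theta(0)|^2\le T\hat L(0)$ for $t\le T$.

With probability tending to one, every parameter is $O(\sqrt{\log m})$ throughout this ball. For $|\alpha|\le2$, the Hessian of $\partial_x^\alpha\hat u_\theta(x)$ in $\theta$ is block diagonal. Its norm is therefore $O(m^{-1/2}\log^Cm)$, uniformly in $x\in\bar\Omega$.

Let $K_\theta(x,y)=\nabla_\theta\hat u_\theta(x)\cdot\nabla_\theta\hat u_\theta(y)$. By the law of large numbers in a separable Banach space, $K_{\theta(0)}\to K$ uniformly, together with all derivatives of order at most two in each variable. The Hessian bound extends this convergence to $K_{\theta(t)}$, uniformly for $t\le T$.

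The network solves the same evolution equation as $\hat u_t$, with $K_{\theta(t)}$ in place of $K$, and both start at zero. Grönwall's inequality in $C^2(\bar\Omega)$ gives $\hat u_{\theta(T)}\to\hat u_T$ in probability as $m\to\infty$. Finally, average over the data and take $m_N$ sufficiently large for each $N$. ∎
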